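# Context Free Computation Forces a Fractal Stack in Scalar Dynamical Automata

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tabor (2000) showed that a connectionist network can process any context free language by moving on a fractal, and asked how to identify all the context free machines in a parameterized family. This paper answers the question for machines of the kind he implements: they have a bounded state space, polyhedral compartments, and updates $x\leftarrow qx+b$. The dimension and the real parameters are arbitrary. The computations of such a machine form a context free language if and only if the machine has finitely many points, moves, and tests at each scale. In that case its state is the fractal encoding of the stack of a deterministic pushdown automaton. When the input determines the computation, the same criterion applies to the recognized language. It follows that non-regular context free behavior requires a pop that undoes a push exactly, and that the logistic map has no properly context free language. For a two-parameter family of overlapping stacks I give the complete map: the context free settings are the Pisot points on the diagonal and exactly four other points.

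## 1. Introduction

A recurrent network with bounded activations can hold an unbounded stack by contracting its state to push and expanding it to pop. Moore (1998) and Tabor (2000) turned this idea into constructions for all context free languages, and Rodriguez, Wiles, and Elman (1999) found an approximate version of it in trained networks. These results show that a fractal stack is sufficient. Someone searching a parameter space also needs to know whether it is necessary, or whether context free behavior can arise in some quite different way.

Tabor (2000, Section 6.1) posed this problem under the heading "Finding all CFLs". He also asked whether complexity classes correspond to independently motivated classes of parameters. The available answers concern special families: a parenthesis counter (Tabor, 2000; see also Tabor, 2009) and a single contracting unit with a threshold (Šíma and Savický, 2018).

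The difficulty is that a grammar for a machine's language need not resemble the machine. It may be ambiguous, and its constituents may cut across the contractions and expansions. Results that assume a deterministic context free language avoid this difficulty (Jančar and Šíma, 2021). Here I start from an arbitrary grammar and obtain determinism as a conclusion.

Two earlier ideas guide the argument. Muller and Schupp (1983) extracted geometry from a grammar in their study of groups with context free word problem. In fractal geometry, Bandt and Graf (1992) compared neighboring pieces of a self-similar set, and Ngai and Wang (2001) said that the set has *finite type* when only finitely many neighborhoods occur. The criterion below adapts that notion to systems which expand as well as contract and which test their state as they go.

### 1.1. Overview

Section 2 gives three examples. Section 3 states the classification theorem, marks its limits, and applies it to the logistic map. Section 4 draws a consequence for networks, and Section 5 works out a complete parameter space map. The proofs are in the Appendix.

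## 2. Examples of Parameterized Computers

### 2.1. Example: Tabor (2000)

One unit starts at 1. It is multiplied by $m_L<1$ for each $l$, and then by $m_R>1$ for each $r$ until it reaches or passes 1. Tabor proved that the language is context free exactly when $\log m_L/\log m_R$ is rational.

The condition can be restated in terms of trips inward and back out to about the same scale. If the ratio is rational, such trips have finitely many possible net effects. If it is irrational, they have infinitely many.

### 2.2. Example: Šíma and Savický (2018)

A *cut language* consists of the digit strings whose value, read as a fraction in a real base, lies below a threshold. Šíma and Savický showed that a cut language is either regular or not context free. Here the complexity comes from the threshold: as it is pulled back through successive digits, it may take finitely or infinitely many relevant values.

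### 2.3. Example: Overlapping brackets

Let $1<\alpha,\beta\le2$. The machine $M(\alpha,\beta)$ starts at $1/2$, reads left brackets $l_0,l_1$, and then reads right brackets $r_0,r_1$:

$$l_i:\ x\leftarrow\frac{x+i(\alpha-1)}{\alpha},\qquad r_i:\ x\leftarrow\beta x-i(\beta-1).$$

It accepts if the state never leaves $[0,1]$.

For $\alpha<2$ the two branches overlap. At the golden mean, $l_1l_1l_0$ and $l_0l_0l_1$ even give the same map, so Tabor's cascades, which require unique addresses, do not exist. Yet Section 5 shows that the language is context free when both parameters equal the golden mean. It is not context free at $\alpha=\beta=3/2$, although each pop is then the exact inverse of a push.

## 3. The general case

A *dilation* of $\mathbb R^d$ is a map $x\mapsto qx+b$ with a scalar *gain* $q>0$. A *polyhedron* is an intersection of finitely many open or closed half-spaces, which I call its *faces*. The empty string is $e$.

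**Def. 1.** A *scalar dynamical automaton* $M$ has finitely many control states, including a start state and a halting state, a start point $x_0\in\mathbb R^d$, and finitely many *rows* $t=(s,a,P_t,f_t,s')$. Row $t$ can be used when the control state is $s$ and the current point lies in the polyhedron $P_t$. It reads $a$, which is a symbol or $e$, applies the dilation $f_t$, and passes to $s'$. Final regions are represented by rows that read $e$, apply the identity, and enter the halting state, which has no outgoing rows.

Negative gains add nothing, since the control can record a sign and the machine can store $\pm x$. A compartment that is a union of polyhedra is handled by several rows.

For a string of rows $w=t_1\cdots t_n$, put $f_w=f_{t_n}\circ\cdots\circ f_{t_1}$ and $x_w=f_w(x_0)$. Write $q(w)$ for the gain of $f_w$.

**Def. 2.** A *computation* is a legal string of rows leading from the start to the halting state, and a *run* is a prefix of a computation. $C(M)$ is the set of computations and $L(M)$ is the set of inputs they read. $M$ is *bounded* if the points $x_u$, for runs $u$, form a bounded set. It is *transparent* if only halting rows read $e$ and no two rows share the same pair $(s,a)$.

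The machines that Tabor constructs for arbitrary context free languages are bounded and scalar, once their last coordinate is treated as the control. The machines of Examples 2.1 and 2.3 are also transparent.

**Def. 3.** A string of rows is *inward* if each of its prefixes has gain at most 1. Given a finite set $Z\subset\mathbb R^d$, a run $u$ is *anchored* if $x_{u'}\in Z$ whenever $u=u'v$ with $v$ inward. Otherwise it is *free*.

Concatenations of inward strings are inward. Hence a run that extends a free run by an inward string is free. Any run that ends outside $Z$ is free. The purpose of $Z$ is to discount idle activity. For example, a machine sitting at 0 can apply $x/3$ and $2x$ in any order without computing anything.

**Def. 4.** $M$ has *finite type* if there is a finite $Z$ such that the following sets are finite for every $\varepsilon>0$ and every ball $X$.

- **(F1) Points.** The points $x_u$, where $u$ is a run all of whose suffixes have gain at least $\varepsilon$.
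- **(F2) Moves.** The maps $f_v$, where $uv$ is a run, $u$ is free, $v$ is inward, and $q(v)\ge\varepsilon$.
- **(F3) Tests.** The half-spaces $f_v^{-1}(H)$ that do not contain $X$, where $uvt$ is a run, $u$ is free, $v$ is inward, and $H$ is a face of $P_t$.

**Def. 5.** $M$ *keeps a fractal stack* if there are a finite set $Y$ of points, a finite set $\Gamma$ of contracting dilations, and a deterministic pushdown automaton for $C(M)$ with the following properties. The automaton makes boundedly many moves per row. After any run $u$ its stack, apart from labels drawn from a finite set, is a list $y,g_1,\dots,g_k$ with $y\in Y$, $g_j\in\Gamma$, and

$$x_u=g_k\circ\cdots\circ g_1(y).$$

The stack is thus an address of the current point in the iterated function system $\Gamma$. Addresses need not be unique.

**Theorem 1.** *For a bounded scalar dynamical automaton $M$, the following are equivalent:*

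*(i) $C(M)$ is context free;*

*(ii) $M$ has finite type;*

*(iii) $M$ keeps a fractal stack.*

*If $M$ is transparent, they are also equivalent to each of the following:*

*(iv) $L(M)$ is context free;*

*(v) $L(M)$ is deterministic context free.*

Proof: See Appendix.

The main step is from (i) to (ii). A nonterminal that can be entered at two different points cannot expand much, and this leaves it finitely many maps at each scale. A test that is passed narrowly is then forced onto one of finitely many extreme values determined by the grammar. Finally, convexity allows a move made deep in the fractal to be repeated at a fixed depth, where only finitely many moves are possible.

### 3.1. Example: The limits of the theorem

The language $\{a^nb^m:n\le m\le2n\}$ is context free but not deterministic. An unbounded scalar machine recognizes it by storing $(n,m)$. A bounded machine with unequal gains in different coordinates recognizes it by storing $(2^{-n},2^{-m},4^{-n})$. So neither boundedness nor the common gain can be dropped.

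Transparency is needed for (iv). Let a machine iterate $x\leftarrow2x\bmod1$ from the number whose binary digits form the Thue–Morse sequence, and let it accept if the input ever disagrees with the current digit. Its language is context free (Berstel, 1986). It is not deterministic, because its complement is infinite and cube-free and so violates the Pumping Lemma.

### 3.2. Example: The logistic map

Following Crutchfield and Young (1990), Tabor asked what grammar belongs to each parameter $r$ of the map $rx(1-x)$. The standard language for this map is defined as follows (Collet and Eckmann, 1980; Xie, 1996).

Compare binary strings of equal length at their first difference. Use $0<1$ if the common prefix has an even number of 1's, and $1<0$ otherwise. Let $\kappa$ be the binary kneading sequence, which records the itinerary of the critical value. The language $L(\kappa)$ consists of the strings each of whose suffixes is at most the prefix of $\kappa$ of the same length.

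It is known that $L(\kappa)$ is regular exactly when $\kappa$ is eventually periodic, and Xie conjectured that no other case is context free (see Xie, 1996).

**Proposition 1.** *For the logistic map, and for every unimodal map, $L(\kappa)$ is context free only if it is regular.*

Proof: See Appendix.

This special case can also be derived from the theorem of Berstel and Boasson (1997) on lexicographically extreme words.

## 4. Consequences for Connectionist Networks

In Tabor's networks each input opens a gate that sets the self-connection weight of the linear units, and threshold units determine which inputs may follow. His designs make pops the exact inverses of pushes. Theorem 1 implies that some symmetry of this kind is unavoidable.

**Theorem 2.** *Let $M$ be bounded and scalar, and suppose $C(M)$ is context free but not regular. Then some computation contains a substring $ywz$ with*

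$$q(y)<1\qquad\text{and}\qquad f_z=f_w\circ f_y^{-1}\circ f_w^{-1}.$$

*In particular, $q(y)q(z)=1$. For transparent $M$, the hypothesis may be placed on $L(M)$.*

Proof: See Appendix.

Thus the gain vectors that support non-regular context free computation lie in countably many hypersurfaces $\prod_t q_t^{n_t}=1$. They have measure zero, however the biases and thresholds are chosen.

Also, if no gain exceeds 1, a bounded transparent machine recognizes either a regular language or a language that is not context free. This applies to a single contracting state-space head with a symbol-dependent scalar gate (cf. Dao and Gu, 2024), read by a conjunction of linear thresholds. It holds in every dimension and at infinite precision.

## 5. Parameter space maps

### 5.1. Example: Overlapping brackets, continued

A *Pisot number* is a real algebraic integer greater than 1 whose other conjugates have modulus less than 1. Let $\theta_0\approx1.3247$ and $\theta_1\approx1.3803$ be the roots greater than 1 of $x^3=x+1$ and $x^4=x^3+1$.

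**Theorem 3.** *For $1<\alpha,\beta\le2$, the language of $M(\alpha,\beta)$ is context free if and only if $\alpha=\beta$ is a Pisot number or $(\alpha,\beta)$ is one of*

$$(\theta_0,\theta_0^2),\quad(\theta_0^2,\theta_0),\quad(\theta_1,\theta_1^2),\quad(\theta_1^2,\theta_1).$$

Proof: See Appendix.

In Example 2.1 the context free settings fill a dense family of curves. With two overlapping kinds of bracket they form a countable, nowhere dense set. The nearest earlier result concerns finite automata, which can normalize expansions in a real base over every integer digit set exactly when the base is Pisot (Berend and Frougny, 1994).

## 6. Conclusions

Among bounded scalar machines, every context free computation is carried by a fractal stack. The stack can be recovered from the machine's own contractions and expansions, whatever grammar was first used to describe its behavior. Context-freeness thereby becomes a geometric property. In particular families it becomes an arithmetic one, of which Tabor's contrast between rational and irrational parameters is the simplest case.

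### 6.1. Remaining questions

*Decidability.* Finite type is an exact criterion, but I have not given an algorithm for testing it. Is it decidable when the parameters are rational?

*Nonlinear units.* The proof relies on each string having a single gain. Is there an analogue for one analytic unit, whose gain varies with its state?

## Appendix

A family of dilations is *bounded* if its gains and translation parts are bounded. It is *discrete* if, for every $\varepsilon>0$, only finitely many members have gain at least $\varepsilon$. A discrete family has bounded gains. Hence the union of two discrete families is discrete, and so is the family of their pairwise compositions.

Grammars are in Chomsky normal form, have no useless symbols, and do not use the start symbol $S$ on any right side. They generate the nonempty strings of their languages. *Nodes* of a derivation tree are those labeled by nonterminals. If $S\Rightarrow^*uAv$ with $u,v$ terminal, then $(u,v)$ is a *context* of $A$, with *left context* $u$ and *right context* $v$. A terminal string derived from $A$ is a *yield* of $A$. Any yield can be placed in any context.

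The sets of yields, left contexts, and right contexts of a nonterminal are context free. Context free languages are closed under taking prefixes, reversal, and quotient by a regular set (Hopcroft and Ullman, 1979).

In Lemmas 1–3, $K$ is any context free language whose letters carry dilations, and $\operatorname{Pref}K$ is its set of prefixes.

**Lemma 1.** *If $\{f_u:u\in\operatorname{Pref}K\}$ is bounded, then it is discrete.*

*Proof.* We may assume $K=\operatorname{Pref}K$. Take a grammar with $N$ nonterminals. A *loop* in a tree is a pair of nested nodes with the same label, with outer yield $ywz$ and inner yield $w$. Pumping the loop shows that the maps $f_y^n$ and $h_n=f_z^nf_wf_y^n$ are bounded. Hence $q(y)\le1$ and $q(yz)\le1$.

Suppose $q(yz)=1$. Then the $h_n$ have equal gains, and their translation parts satisfy
$$b_{n+1}-b_n=q(z)^n(b_1-b_0).$$
Since $q(z)\ge1$, boundedness forces $b_1=b_0$. Deleting the loop therefore leaves the map of the whole string unchanged. So if $u$ is a shortest string in $K$ with a given map, every loop in its tree has $q(yz)<1$.

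For every $m$, a sufficiently large tree has $m$ non-overlapping loops with $|yz|\le N2^{N+1}$. To see this, call a node *big* if its yield is longer than $2^N$. Minimal big nodes have disjoint yields of length at most $2^{N+1}$, and each contains a loop. If there are fewer than $m$ of them, the big nodes fall into fewer than $2m$ unbranched paths. In a large tree one of these paths has $m(N+1)$ consecutive nodes that each have a child which is not big. Each block of $N+1$ of these nodes contains a suitable loop.

Choose $\rho<1$ at least as large as every gain below 1 of a string of length at most $N2^{N+1}$. Deleting the $m$ loops from $u$ gives a string in $K$ of gain at least $q(u)\rho^{-m}$. If $q(u)\ge\varepsilon$, this bounds $m$, and hence bounds $|u|$. ∎

Now assume that $\{x_u:u\in\operatorname{Pref}K\}$ has finite diameter $D$, and fix a grammar for $K$. The *entry points* of $A$ are the points $x_u$ for its left contexts $u$. Call $A$ *static* if it has just one entry point, and *mobile* otherwise. Call $A$ *expansive* if the prefixes of its right contexts have unbounded gains. The start symbol is static and not expansive.

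**Lemma 2.**

*(a) Descendants of mobile nodes are mobile.*

*(b) There is a discrete family $\Phi$ containing the identity, the maps of single letters, the maps of prefixes of yields of mobile nonterminals, and the maps of prefixes of right contexts of non-expansive nonterminals.*

*(c) If $A$ is expansive, the maps of all its yields agree at some point $p$ in the closure of its entry points. In particular, if $A$ is also static, all its occurrences end at the same point.*

*Proof.* Part (a) holds because dilations are injective.

For (b), the prefixes of yields of a mobile nonterminal send two fixed, distinct points into a bounded set, so their maps are bounded. The prefixes of right contexts of a non-expansive nonterminal have bounded gains, and each sends some point of the bounded set into that set. Their maps are therefore bounded too. Apply Lemma 1.

For (c), choose contexts $(u_j,v_j)$ such that a prefix of $v_j$ has gain at least $j$, and pass to a subsequence on which $x_{u_j}\to p$. Any two yields $w,w'$ satisfy $|f_w(x_{u_j})-f_{w'}(x_{u_j})|\le D/j$. Hence $f_w(p)=f_{w'}(p)$. ∎

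**Lemma 3.**

*(a) For each $\varepsilon>0$, there are finitely many points $x_u$ such that $u\in\operatorname{Pref}K$ and all suffixes of $u$ have gain at least $\varepsilon$.*

*(b) If $x_w$ is the same for all $w\in K$, then $\{x_u:uv\in K,\ v\text{ inward}\}$ is finite.*

*Proof.* For (a), assume $K=\operatorname{Pref}K$ and $u\ne e$. In a tree for $u$, let $A$ be the last static node in preorder. Its ancestors are static by Lemma 2(a). Its proper descendants, and all nodes to its right, are mobile.

If the path from $A$ to the root contains an expansive node, cut $u$ at the right end of the highest one. By Lemma 2(c), the point at the cut belongs to a fixed finite set. The remainder of $u$ consists of at most one mobile yield, followed by a right context of the non-expansive parent.

Otherwise cut $u$ at the left end of $A$. The point at the cut is the entry point of a static nonterminal. The remainder is a letter or two mobile yields, followed by a right context of the non-expansive $A$.

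In both cases the map of the remainder is a composition of at most three members of $\Phi$, and it has gain at least $\varepsilon$. There are finitely many such maps.

For (b), apply (a) with $\varepsilon=1$ to the reversal of $K$, using the inverse dilations and starting from the common endpoint. ∎

**The choice of $Z$.** Suppose now that $M$ is bounded and $C=C(M)$ is context free and nonempty. Fix grammars for $C$ and for each language $K_t=\{u:ut\text{ is a run}\}$ that contains a nonempty string. Call a string *pinned* if, in one of these grammars, it is either

- a left context of a static nonterminal, or
- a left context of a static, expansive nonterminal, followed by one of its yields.

The pinned strings form finitely many context free sets of runs, each with a common endpoint. By Lemma 3(b), the set
$$Z=\{x_u: uv\text{ is pinned and }v\text{ is inward}\}$$
is finite. Pinned strings, including $e$, are anchored. Consequently:

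$$\text{If }u\text{ is free and }v\text{ is inward, then }uv'\text{ is not pinned for any prefix }v'\text{ of }v.\tag{1}$$

**Lemma 4.** *There are a finite set $\mathcal H_0$ of half-spaces and $\delta>0$ with the following property. Let $uvt$ be a run with $u$ free and $v$ inward, and let $H$ be a face of $P_t$. Then $f_v^{-1}(H)$ either belongs to $\mathcal H_0$ or contains the open $\delta$-ball about $x_u$.*

*Proof.* It suffices to treat one row $t$ and one face $H=\{\ell\le c\}$, where $\ell$ is a linear functional of norm 1. A strict inequality is treated identically. Work in the grammar for $K_t$.

A dilation $f(x)=qx+b$ acts on values of $\ell$ by $\bar f(\gamma)=q\gamma+\ell(b)$. At a cut $u'|v'$ of a string in $K_t$, define the *threshold* as $\bar f_{v'}^{-1}(c)$, and the *slack* as the threshold minus $\ell(x_{u'})$. Slacks are nonnegative. Moving the cut to the right multiplies the slack by the gain of the substring passed.

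We must find $\delta$ such that, when the slack at $u|v$ is below $\delta$, the threshold there lies in a fixed finite set. Since $v$ is inward, all later cuts then also have slack below $\delta$.

*Extreme values.* For a nonterminal $A$, put
$$\mu_A=\inf_{v'}\bar f_{v'}^{-1}(c),\qquad \nu_A=\inf_w\bar f_w^{-1}(\mu_A),$$
where $v'$ ranges over its right contexts and $w$ over its yields. Both are finite, because thresholds are uniformly bounded below.

Consider a node with label $A$ and yield $w$, having threshold $\gamma$ and slack $\sigma$ at its right end. Placing $w$ in another context moves its endpoint by at most $Dq(w)$, and does not move it at all if $A$ is static. The slack in that context is nonnegative. Hence

$$0\le\gamma-\mu_A\le\begin{cases}\sigma&\text{if }A\text{ is static},\\ \sigma+Dq(w)&\text{if }A\text{ is mobile}.\end{cases}\tag{2}$$

Suppose $\gamma=\mu_A$, and let $\gamma'$ and $\sigma'$ be the threshold and slack at the left end. Substituting other yields shows that $\ell$ is at most $\nu_A$ at the node's entry point. Hence

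$$0\le\gamma'-\nu_A\le\sigma'.\tag{3}$$

*Constants.* By (2), each finite $E\subset\mathbb R$ has a number $\eta(E)>0$ with this property: if $\gamma\in E$, $\sigma<\eta(E)$, and either $A$ is static or $q(w)<\eta(E)$, then $\gamma=\mu_A$. Take $\eta(E)$ smaller than the gain of every row. Let $E_0$ consist of $c$ and all the $\mu_A$ and $\nu_A$, and define the finite sets
$$E_{i+1}=E_i\cup\{\bar h^{-1}(\gamma):\gamma\in E_i,\ h\in\Phi\text{ of gain at least }\eta(E_i)\}.$$
Choose $\delta$ below $\eta(E_0)$, $\eta(E_1)$, and all distances between distinct members of $E_2$.

*Nodes inside $v$.* Fix a tree for $uv$, with slack below $\delta$ at $u|v$. By (1), every node whose yield lies inside $v$ is mobile. I claim that for each such node, with label $A$:

(A) If its right threshold is $\mu_A$, its left threshold is $\nu_A$.

(B) If its right threshold is in $E_i$, where $i=0$ or $1$, its left threshold is in $E_{i+1}$.

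For any one node, (A) implies (B). If the node has gain at least $\eta(E_i)$, use the definition of $E_{i+1}$. Otherwise its right threshold is $\mu_A$, and (A) applies.

Now prove (A) by induction on the node's size. If the yield is a letter, the left threshold lies in $E_1$. Otherwise, (B) for the right child and then the left child places it in $E_2$. By (3) it is within $\delta$ of $\nu_A$, so it equals $\nu_A$.

*Nodes above the cut.* Descend from the root toward the last letter of $u$. The root has right threshold $c\in E_1$. Suppose the current node has label $A$ and right threshold $\gamma\in E_1$. If its yield is the last letter of $u$, then $\gamma$ is the threshold at $u|v$, and we are done.

Otherwise, if it is static or has gain below $\eta(E_1)$, then $\gamma=\mu_A\in E_0$. The next node on the path either has the same right end or has a right sibling inside $v$. By (B) its right threshold is in $E_1$, and we continue.

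In the remaining case the node is mobile, with a yield $u'v'$ of gain at least $\eta(E_1)$, where $u'$ is a suffix of $u$ and $v'$ is a prefix of $v$. Since $q(v')\le1$, both $f_{u'}$ and $f_{u'v'}$ are members of $\Phi$ with gain at least $\eta(E_1)$. The threshold at $u|v$ is $\bar f_{u'}(\bar f_{u'v'}^{-1}(\gamma))$, which has finitely many possible values. ∎

**Lemma 5.** *The maps $f_v$, where $uv$ is a run, $u$ is free, and $v$ is inward, form a discrete family.*

*Proof.* Take a tree, in the grammar for $C$, for a computation beginning with $uv$. Consider the ancestors of the last letter of $u$ whose yields end no later than $uv$ does. If none is expansive, $v$ is a prefix of a right context of the lowest one, so $f_v\in\Phi$.

Otherwise let $A$ be the highest expansive one. By (1) it is mobile. Write $v=v'v''$, where $v'$ is the part inside the yield of $A$. A right sibling of $A$, if there is one, is also mobile by (1). If the parent of $A$ ends after $uv$, then $v''$ is a prefix of that sibling's yield. If not, the parent is non-expansive, and $v''$ is at most one mobile yield followed by a prefix of the parent's right context. So $f_{v''}$ is a composition of at most two members of $\Phi$. It remains to show that the maps $f_{v'}$ form a discrete family.

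Suppose they do not. Then one mobile, expansive $A$ has yields $y_nv_n$ in which the $v_n$ are inward, have gain at least some $\varepsilon>0$, and have distinct maps. Put $\lambda_n=q(y_n)$. Since $f_{v_n}=f_{y_nv_n}f_{y_n}^{-1}$ with $f_{y_nv_n},f_{y_n}\in\Phi$, we must have $\lambda_n\to0$.

*Only the gains differ.* By Lemma 2(c), all yields of $A$ send some point $p$ to one point $p'$. As $p$ is a limit of entry points, its images under prefixes of yields are bounded. Apply Lemma 3(b) to the yields of $A$, with start point $p$. It shows that $f_{y_n}(p)$ takes finitely many values. Pass to a subsequence on which this value is a constant $p''$ and the $v_n$ all begin in the same control state. Then
$$f_{v_n}(x)=p'+q(v_n)(x-p''),$$
so the gains $q(v_n)$ are distinct.

*Moving to a fixed depth.* Since $A$ is mobile, it has a context $(u_*,v_*)$ with entry point $p+\xi$, where $\xi\ne0$. The run $u_*y_n$ ends at
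$$z_n=p''+\lambda_n\xi.$$
These points approach $p''$ along a ray without reaching it. Choose $m$ with $\lambda_m\le q(y_1v_1)$, and so large that for all $n\ge m$:

- $z_n\notin Z$, so that $u_*y_n$ is free;
- $|z_n-z_m|<\delta$;
- $z_n$ and $z_m$ belong to the same members of $\mathcal H_0$.

By Lemma 4, every test passed by $v_n$ from $z_n$ is also passed from $z_m$. Thus $v_n$ is legal after $u_*y_m$, and it leads to
$$p'+q(v_n)\lambda_m\xi.\tag{4}$$

The set of points from which $v_*$ is legal is convex. It contains $p'+q(y_jv_j)\xi$ for every $j$, and $q(y_jv_j)\to0$. It therefore contains $p'+\tau\xi$ whenever $0<\tau\le q(y_1v_1)$, which includes the points (4). Hence $u_*y_mv_nv_*\in C$ for all $n\ge m$.

Every suffix of $v_n$ has gain at least $\varepsilon$, and $u_*y_m$ is fixed. So the suffix gains of the runs $u_*y_mv_n$ have a common positive lower bound. Their endpoints (4) are distinct, contradicting Lemma 3(a). ∎

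**Proof of Theorem 1.** The case of empty $C(M)$ is trivial. Let $q_-$ and $q_+$ be the least and greatest gains of rows.

*Part 1: (i) implies (ii).* Lemma 3(a) gives (F1), and Lemma 5 gives (F2).

For (F3), enlarge $X$ so that it contains the endpoints of all runs and has diameter $\Delta>\delta$. Put $\eta=\delta/\Delta$. If $f_v^{-1}(H)$ does not contain $X$, the slack at $u|v$ is at most $\Delta$. The strings $v$ with $q(v)\ge\eta$ contribute finitely many half-spaces, by (F2).

Suppose $q(v)<\eta$. Take the longest prefix of $v$ with gain at least $\eta$, and among the longer prefixes choose one, $v'$, of greatest gain. Then $\eta q_-\le q(v')<\eta$, and $v=v'v''$ with $v''$ inward. The run $uv'$ is free, and the slack at its end is below $\delta$. Lemma 4 gives $f_{v''}^{-1}(H)\in\mathcal H_0$, and (F2) leaves finitely many possibilities for $f_{v'}$. This proves (F3).

*Part 2: (ii) implies (iii).* Let $\Gamma$ be the finite set of maps in (F2) with gain in $[q_-,1)$.

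Call a string *outward* if all its suffixes have gain at least 1. Concatenations of outward strings are outward. Let $Y$ be the set of endpoints of runs $uv$ in which $v$ is outward, and $u$ either is empty or ends with a row applied at a point of $Z$. Such runs $u$ reach finitely many pairs of a control state and a point. The possible continuations depend only on that pair. Choosing one $u$ for each pair and applying (F1) shows that $Y$ is finite.

Choose a ball $X\supset Y$ that each member of $\Gamma$ maps into itself. Let $\mathcal H$ be the finite set in (F3) for this ball.

A stack $y,g_1,\dots,g_k$ represents the points $y_0=y$ and $y_j=g_j(y_{j-1})$, all of which lie in $X$. Say that a half-space is *certified at level 0* if it contains $y$. Say that $H$ is *certified at level $j\ge1$* if either $H\supset X$, or $H\in\mathcal H$ and $g_j^{-1}(H)$ is certified at level $j-1$. By induction, a half-space certified at level $j$ contains $y_j$. Label each entry with the members of $\mathcal H$ certified at its level. The label of a new entry can be computed from the entry beneath it.

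The automaton follows the control state of $M$ and processes a row $t$ as follows.

1. Reject unless $t$ fits the control state and every face of $P_t$ is certified at the top level.
2. If $k=0$ and $y\in Z$, replace $y$ by $f_t(y)$ and go on to the next row.
3. Otherwise set $h=f_t$. While $h$ has gain at least 1 and a map $g$ is on top, pop $g$ and replace $h$ by $h\circ g$.
4. If $h$ has gain below 1, push it. Otherwise replace $y$ by $h(y)$.

It rejects if a new point is outside $Y$ or a pushed map is outside $\Gamma$. It accepts on completing a halting row. Step 3 makes boundedly many pops, since $\Gamma$ is a finite set of contractions. The top of the stack always represents the true current point, so every accepted string is a computation.

Conversely, suppose the input is a computation. I claim that the part read so far factors as $u_0v_1\cdots v_k$, where:

- $u_0$ has the form used to define $Y$, and $y=x_{u_0}$;
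- each $v_j$ is inward, and $g_j=f_{v_j}\in\Gamma$;
- $y\notin Z$ if $k\ge1$.

Step 2 preserves these properties. In Steps 3 and 4 we have $y\notin Z$, so all the runs $u_0v_1\cdots v_j$ are free. A pushed map belongs to a string $v_j\cdots v_kt$, or to $t$ alone. This string is inward. Its gain is at least $q_-$, because the gain of $h$ was at least 1 before the last pop, if there was one. So the map is in $\Gamma$. If $y$ is replaced instead, then $v_1\cdots v_kt$ has gain at least 1 while its proper prefixes have gain at most 1. It is therefore outward, and the new point is in $Y$.

It remains to check Step 1, which is immediate if $k=0$. For $k\ge1$, pull a face of $P_t$ back to each level. By (F3), each pullback contains $X$ or belongs to $\mathcal H$. The pullback at level 0 contains $y$. Induction upward shows that each is certified. Thus every computation is accepted.

*Part 3.* Condition (iii) implies (i). Suppose $M$ is transparent. Then $C(M)$ is the intersection of an inverse homomorphic image of $L(M)$ with the regular set of control paths from start to halt, so (iv) implies (i). The automaton of Part 2 can determine each row from the input symbol, and it can test the halting row from its top entry. So (ii) implies (v), which implies (iv). ∎

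**Proof of Theorem 2.** Use the automaton of Part 2. Suppose that, for some $N$, no computation pops a map that has ever had $N$ entries above it. Call such entries *frozen*. It is enough to retain the bottom point, the highest frozen entry, and the at most $N$ entries above that, rejecting any attempt to pop a frozen entry. Then $C(M)$ is regular.

Hence, for every $N$, some computation reaches a stack whose top $N$ maps are all popped later. For each such entry $g_i=f_{v_i}$, let $w_i$ be the substring from the end of $v_i$ through the row that pops it. Then $q(w_i)\ge1$. With its last row removed, $w_i$ is inward, follows a free run, and has gain at least $1/q_+$. By (F2), the maps $f_{w_i}$ lie in a finite set independent of $N$.

For large $N$, two of them coincide, say $f_{w_i}=f_{w_j}$ with $i<j$. The substrings are nested, so $w_i=yw_jz$ with $y=v_{i+1}\cdots v_j$. Thus $q(y)<1$ and $f_zf_{w_j}f_y=f_{w_j}$.

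If $M$ is transparent and $L(M)$ is context free but not regular, the same is true of $C(M)$. This follows from Theorem 1 and the fact that $L(M)$ is a homomorphic image of $C(M)$. ∎

**Proof of Proposition 1.** Put $\phi_0(x)=x/3$ and $\phi_1(x)=1-x/3$. The intervals $I_w=\phi_{w_1}\circ\cdots\circ\phi_{w_n}([0,1])$, for strings of length $n$, are disjoint and occur in the order of Section 3.2. Let $c$ be the point common to the intervals of all prefixes of $\kappa$. Then $w\in L(\kappa)$ exactly when $\min I_v\le c$ for each suffix $v$ of $w$.

Read $w$ backward, starting at $(0,1)\in\mathbb R^2$ and applying $\phi_a$ to both coordinates for each symbol $a$. The coordinates are the endpoints of the successive intervals $I_v$. The parity of the number of 1's, kept in the control, tells which endpoint is smaller. Each condition $\min I_v\le c$ is therefore a half-space test on the point before the move.

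This gives a bounded, transparent machine for the reversal of $L(\kappa)$. After signs are absorbed into the control, no gain exceeds 1. By Theorem 2, its language is regular if it is context free. ∎

**Proof of Theorem 3.** I use three published facts.

- If $1<\theta<2$ is not Pisot, the values at $\theta$ of polynomials with coefficients in $\{0,\pm1\}$ are dense in $\mathbb R$ (Feng, 2016, Theorem 1.2).
- If $\theta$ is Pisot, polynomials whose integer coefficients have a fixed bound take only finitely many values at $\theta$ in any bounded interval (Garsia, 1962; see also Feng, 2016, Section 1).
- The only Pisot numbers up to $\sqrt2$ are $\theta_0$ and $\theta_1$ (Siegel, 1944).

Take $P_t=[0,1]$ in every row. The machine is bounded and transparent. For $y=l_{i_1}\cdots l_{i_n}$ and $z=r_{j_1}\cdots r_{j_k}$,

$$f_y(x)=\alpha^{-n}\Big(x+(\alpha-1)\sum_h i_h\alpha^{h-1}\Big),\qquad f_z(x)=\beta^kx-(\beta-1)\sum_h j_h\beta^{k-h}.\tag{5}$$

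For each length, the intervals $f_y([0,1])$ cover $[0,1]$, and so do the intervals $f_z^{-1}([0,1])$. The endpoints of push strings are therefore dense. A pop string is legal whenever its endpoint is in $[0,1]$.

*Necessity.* Suppose the language is context free, and let $\Psi$ be the finite set in (F2) for $\varepsilon=1/2$. If $q(yz)\in[1/2,1]$, then $yz$ is inward. If $yz$ is also legal from every point of some open subinterval of $[0,1]$, it can follow a push string that ends outside $Z$. In that case $f_{yz}\in\Psi$.

For each $y$ there is such a $z$, with the subinterval inside $(1/4,3/4)$: choose its length to obtain the required gain, and use the covering property. Since $\Psi$ is finite, strings $y$ of two different lengths give the same gain $q(yz)$. So $\log\alpha/\log\beta$ is rational.

Suppose $\alpha$ is not Pisot. By (5) and Feng's theorem, for infinitely many $\tau\in(-1/4,1/4)$ there are $y,y'$ of equal length with $f_{y'}(x)=f_y(x+\tau)$. Choose $z$ for $y$ as above. Then $y'z$ is legal on the translated subinterval. Both $f_{yz}$ and $f_{y'z}$ lie in $\Psi$, and together they determine $\tau$. This is a contradiction.

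Suppose $\beta$ is not Pisot. For infinitely many $\tau\in(-1/4,1/4)$ there are $z,z'$ of equal length with $f_{z'}=f_z+\tau$. Both are legal on $f_z^{-1}((1/4,3/4))$. By the covering property, some $y$ with $q(yz)\in[1/2,1]$ maps an open subinterval of $[0,1]$ into this set. Again $f_{yz},f_{yz'}\in\Psi$ determine $\tau$, a contradiction.

Thus $\alpha=\theta^m$ and $\beta=\theta^n$ for coprime positive integers $m,n$, and both are Pisot. The algebraic integer $\theta$ is a product of integer powers of $\alpha$ and $\beta$. An embedding of $\mathbb Q(\theta)$ that moves $\theta$ therefore moves $\alpha$ or $\beta$, and so sends $\theta$ inside the unit circle. Hence $\theta$ is Pisot. If $\alpha\ne\beta$, then $\theta^2\le2$, so $\theta$ is $\theta_0$ or $\theta_1$. Both have cubes greater than 2, which leaves the four listed points.

*Sufficiency.* In every listed case, $\alpha$ and $\beta$ are positive powers of one Pisot number $\theta$. Take $Z=\varnothing$. For a substring $v=t_1\cdots t_n$ of a run, with translation parts $b_1,\dots,b_n$,

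$$f_v^{-1}(c)=\frac{c}{q(v)}-\sum_j\frac{b_j}{q(t_1\cdots t_j)}.$$

If $v$ is inward, each $1/q(t_1\cdots t_j)$ is a nonnegative power of $\theta$. Since pushes precede pops, each power occurs in at most two nonzero terms of the sum. So for $c\in\{0,1\}$, the number $\alpha f_v^{-1}(c)$ is a polynomial in $\theta$ with uniformly bounded integer coefficients. It takes finitely many values in each bounded interval.

This gives (F3), since the half-lines in question meet $[0,1]$ and do not contain $X$. It also gives (F2), since there are finitely many gains in $[\varepsilon,1]$ and $|f_v^{-1}(0)|\le1+1/\varepsilon$.

Finally, for a run $u=t_1\cdots t_n$,
$$x_u=\tfrac12q(u)+\sum_jb_j\,q(t_{j+1}\cdots t_n).$$
If all suffix gains are at least $\theta^{-N}$, then $2\alpha\theta^Nx_u$ is likewise a polynomial in $\theta$ with bounded integer coefficients, and its value is bounded. This gives (F1), and Theorem 1 applies. ∎
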